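\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\dn}[1]{(#1)^{\downarrow}}

\title{On the Optimal High-Dimensional Risk of Model Averaging\\ and of Networks of Overlapping Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression estimators are often assembled from several models, each fitted to a subset of the samples and a subset of the features. We determine the smallest out-of-sample risk that such an estimator can have in a high-dimensional linear model with isotropic design and Gaussian coefficients and noise. The subsets may overlap in any pattern, and the models may pass information along any acyclic network. The rules for fitting and combining are arbitrary, subject only to a bound on message length that allows polynomially many vectors. The optimal risk converges to the solution of an explicit finite system of equations. It follows that averaging suitable linear estimators is optimal among all ways of combining separately fitted models, whatever their overlaps. We also find what redundant storage is worth: with $M$ machines, $o(\sqrt M)$ copies of the data bring no gain, whereas of order $M^{1-1/d}$ copies divide the number of communication rounds by exactly $d$. The proof rests on a number-on-the-forehead lower bound for products of random matrices.
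\end{abstract}

\section{Introduction}

In high-dimensional regression, a predictor is often built from several smaller ones, each of which has seen only part of the data. Model averaging, bagging, boosting with subsampling and distributed learning all have this form. In most of these methods the parts overlap.

We work with the linear model
\begin{align}
y=X\beta+\epsilon,\qquad X\in\mathbb R^{n\times p}.
\end{align}
There are $m$ learners. Learner $a\in[m]=\{1,\dots,m\}$ holds the samples $T_a\subseteq[n]$ and the features $S_a\subseteq[p]$, so it observes the submatrix $X^{T_a}_{S_a}$ and the responses $y_{T_a}$. Ando and Komaki \cite{AK} computed the limiting risk of the weighted average of min-norm least-squares fits,
\begin{align}\label{ls}
\hat\beta_w=\sum_{a=1}^m w_a\,(X^{T_a}_{S_a})^+y_{T_a},
\end{align}
where each fit is padded with zeros, and they optimized the weights. One of their motivations was to decide how estimators built at different locations should be aggregated. Their result leaves open how much could be gained from other local fits, from nonlinear aggregation, or from letting the learners use each other's results.

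We treat these possibilities together. Let $\preceq$ be a partial order on $[m]$, where $a'\prec a$ means that learner $a$ can read the message of learner $a'$. A \emph{network estimator} has the form
\begin{align}\label{net}
\begin{split}
W_0&=f_0(X,y)\in\{0,1\}^{L_0},\\
W_a&=f_a\big(X^{T_a}_{S_a},\,y_{T_a},\,W_0,\,(W_{a'})_{a'\prec a}\big)\in\{0,1\}^{L},\qquad a\in[m],\\
\hat\beta&=f(W_0,W_1,\dots,W_m),
\end{split}
\end{align}
with arbitrary measurable functions, which may also use shared randomness. The short string $W_0$ represents weights or tuning parameters chosen from the pooled data. Three orders are of particular interest.
\begin{itemize}
\item If no two learners are comparable, (\ref{net}) is model averaging with arbitrary local fits and an arbitrary aggregation rule.
\item A total order describes sequential fitting, as in boosting or in learning with replay.
\item For machines that communicate for $t$ rounds, take one learner for each machine and round, ordered by the flow of information. Any communication graph is covered, provided that all messages can reach the final aggregator, because relaying multiplies $L$ by at most $m$.
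\end{itemize}
For an independent isotropic test point $x_0$, the out-of-sample risk is
\begin{align*}
R(\hat\beta)=\E\big[(x_0^\top\hat\beta-x_0^\top\beta)^2\big]=\E\|\hat\beta-\beta\|^2 .
\end{align*}

\subsection{Contribution}

{\bf Exact optimal risk for every overlap pattern and every network.} Theorem \ref{main} gives the limit of the smallest risk of (\ref{net}). The design entries need only a finite fourth moment. The risk of (\ref{ls}) depends on the subsets through pairwise overlaps only, whereas the optimal risk involves overlaps of higher order.

{\bf Optimality of averaging.} When the models are fitted separately, an average of local estimators that are linear in $y$ comes arbitrarily close to the optimum (Corollary \ref{avg}). Nonlinear aggregation and data-driven weights cannot improve on it.

{\bf The value of overlap.} Theorem \ref{storage} gives the trade-off between the number of learners, the share of the data that each one holds, and the depth of the network.

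The main difficulty is caused by overlap. If learners have independent inputs, those inputs remain independent given the messages, and most lower bounds for distributed estimation start from this fact. It fails once the inputs overlap. In our setting each learner may even see all the data except one small block. Lemma \ref{chain} supplies a lower bound that holds in this situation.

\subsection{Framework of high-dimensional asymptotics}

The \emph{type} of sample $i$ is the set $\{a:i\in T_a\}$, and the type of feature $j$ is $\{a:j\in S_a\}$. If these types are $B$ and $C$, the entry $X_{ij}$ is held by exactly the learners in $B\cap C$.

\begin{assumption}[High-Dimensional Asymptotics]\label{A1}
\leavevmode
\begin{enumerate}
\item The entries of $X$ are i.i.d.\ from a fixed law with mean $0$, variance $1$ and finite fourth moment.
\item We have $n,p\to\infty$ and $p/n\to\gamma\in(0,\infty)$, while $m$ and $\preceq$ are fixed.
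\item The sets $S_a,T_a$ are nonrandom. For all $B,C\subseteq[m]$, the fraction of samples of type $B$ tends to some $\eta_B\ge0$, and the fraction of features of type $C$ tends to some $\alpha_C\ge 0$.
\end{enumerate}
\end{assumption}

Optimality over all estimators is not meaningful for a single fixed $\beta$. We therefore use a random-effects model, as in \cite{DS20,LJB}.

\begin{assumption}[Random Coefficients]\label{A2}
The vectors $\beta\sim N(0,r^2I_p/p)$ and $\epsilon\sim N(0,\sigma^2I_n)$ are independent of each other and of $X$. The constants $r,\sigma>0$ are known.
\end{assumption}

We write $K$ for constants that do not depend on $n$ and may change from line to line. Put
\begin{align*}
\Psi(x)=\left(\frac1{r^2}+\frac1{\gamma(\sigma^2+x)}\right)^{-1}.
\end{align*}
Its positive fixed point $R^*$ is the limiting risk of optimally tuned ridge regression on all the data \cite{DW}. The iterates $\Psi^k(r^2)$ decrease strictly to $R^*$. For Gaussian design, $\Psi^k(r^2)$ is the smallest risk of $k$ iterations of a first-order method run on all the data \cite{CMW}.

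\subsection{Related works}

{\bf Model averaging and ensembles.} The classical optimality theorems compare selected weights with the best weights for given least-squares fits \cite{AL,Hansen}. In the proportional regime, the risks of particular averages are computed in \cite{AK,CJZ,LJB,PDK}. An infinite, optimally tuned ensemble attains $R^*$ \cite{LJB}. Dobriban and Sheng \cite{DS20} optimize averages of ridge fits on disjoint samples. These works optimize within a given family of estimators.

{\bf Distributed estimation.} The bounds in \cite{BGMNW,DJWZ} give rates for machines with independent samples. Arjevani and Shamir \cite{AS} bound the number of rounds under a linear-span assumption, and treat one round without it. Exact risks of specific distributed message-passing algorithms appear in \cite{MLB,Tak}. Kearns, Roth and Ryu \cite{KRR} study learners on an acyclic graph who hold subsets of the features and pass on predictions.

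{\bf Communication with overlapping inputs.} Our setting contains the number-on-the-forehead model of \cite{CFL}. Lemma \ref{chain} is an analogue, for approximate products of random matrices, of the pointer-jumping bound of Viola and Wigderson \cite{VW}, who also derive bounds on rounds from one-way bounds. Reusing one message for many values of an input that its sender cannot see is an idea from \cite{BGKL,NW,VW}. Drawing conditionally independent copies is a standard device in information theory \cite{ZY}.

{\bf Path expansions.} Estimators built from self-avoiding paths are used in \cite{HS}, and the tree of such paths goes back to \cite{Godsil}. Our lower bound uses a dual vector expanded in the underlying independent variables. This follows the approach of Sohn and Wein \cite{SW} to low-degree polynomials.

\subsection{Outline}
Section 2 states the theorems and derives their corollaries. Section 3 evaluates the formulas in an example, and Section 4 lists what remains open. The theorems are proved in the Appendix.

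\section{Main results}

\subsection{Optimal out-of-sample risk of network estimators}

For $A\subseteq[m]$, let $A^\downarrow=\{a':a'\preceq a\text{ for some }a\in A\}$. Consider the following equations for positive numbers $v_C(A)$ and $\tau_B(A)$, indexed by $A,B,C\subseteq[m]$:
\begin{align}
\frac1{v_C(A)}&=\frac1{r^2}+\frac1\gamma\sum_{B:\,A\cap B\cap C\neq\emptyset}\frac{\eta_B}{\tau_B(\dn{A\cap B\cap C})},\label{sys1}\\
\tau_B(A)&=\sigma^2+\sum_C\alpha_C\,v_C(\dn{A\cap B\cap C}).\label{sys2}
\end{align}
Informally, $v_C(A)$ is the error for a coefficient of type $C$ when only the learners in $A$ can contribute, and $\tau_B(A)$ is the effective noise of a sample of type $B$.

\begin{theorem}\label{main}
Under Assumptions \ref{A1} and \ref{A2}, the system (\ref{sys1})--(\ref{sys2}) has a unique positive solution. Put
\begin{align*}
\mathcal R=\sum_C\alpha_C\,v_C([m]).
\end{align*}
\begin{enumerate}
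\item[(i)] If $L=o(n^{1+1/m})$ and $L_0=o(n)$, then every sequence of network estimators satisfies $\liminf_n R(\hat\beta)\ge\mathcal R$.
\item[(ii)] For every $\delta>0$, there are network estimators with $L=O(n)$ and $L_0=0$ such that $\limsup_n R(\hat\beta)\le\mathcal R+\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{pfmain}.
\end{proof}

The optimal risk therefore tends to $\mathcal R$ throughout the range $n\ll L\ll n^{1+1/m}$. The condition on $L_0$ cannot be relaxed to $O(n)$, since that many bits describe the pooled ridge estimator to any fixed accuracy. The next corollary shows that no finite network makes up for the lack of a central learner.

\begin{corollary}
We have $\mathcal R\ge R^*$, with equality if and only if some learner $a$ has $|T_a|/n\to1$ and $|S_a|/p\to1$.
\end{corollary}
\begin{proof}
Substituting (\ref{sys2}) into (\ref{sys1}) gives $v=\mathcal T(v)$, where $\mathcal T$ is monotone and its iterates converge to $v$ (Step 1 of Appendix \ref{detail}). Since $\mathcal T(R^*)\ge R^*$, all $v_C(A)$ are at least $R^*$.

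Below we consider only types of positive mass. If $v_C(A)=R^*$, then for all $B$ and $C'$ the set $A'=\dn{A\cap B\cap C}$ is nonempty and $v_{C'}(\dn{A'\cap B\cap C'})=R^*$. Hence $\mathcal R=R^*$ implies that every sequence of types is computable in the sense of (\ref{comp}). Take a sequence made of $m$ stretches, each of which visits all sample types and all feature types. The learner in (\ref{comp}) changes at most $m-1$ times. So one learner covers a whole stretch and belongs to every type.

Conversely, suppose that $a$ belongs to every type. Then the equations for the $v_C(A)$ with $a\in A\cap C$ form a closed subsystem, which is solved by $R^*$.
\end{proof}

\subsection{Optimal out-of-sample risk: model averaging case}

\begin{corollary}\label{avg}
Under Assumptions \ref{A1} and \ref{A2}, suppose that no two learners are comparable. Then $\mathcal R=\mathcal R_{[m]}$, where
\begin{align}\label{avgsys}
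\mathcal R_A=\sum_C\alpha_C\left(\frac1{r^2}+\frac1\gamma\sum_{B:\,A\cap B\cap C\ne\emptyset}\frac{\eta_B}{\sigma^2+\mathcal R_{A\cap B\cap C}}\right)^{-1},\qquad A\subseteq[m].
\end{align}
For every $\delta>0$, a limiting risk of at most $\mathcal R+\delta$ is attained by an average $m^{-1}\sum_aF_a(X^{T_a}_{S_a})\,y_{T_a}$, where the $F_a$ are matrix-valued polynomials and the $a$th term is supported on $S_a$.
\end{corollary}
\begin{proof}
Here $A^\downarrow=A$, so $v_C(A)=v_C(A\cap C)$. Put $\mathcal R_A=\sum_C\alpha_Cv_C(A)$. Then $\tau_B(A)=\sigma^2+\mathcal R_A$ whenever $A\subseteq B$, which gives (\ref{avgsys}). The average is the estimator in Step 5 of Appendix \ref{detail} before rounding. For this order, each of its terms is computed by a single learner.
\end{proof}

Equation (\ref{avgsys}) can be solved one scalar at a time, in order of increasing $|A|$. For disjoint samples with all features, it reads $1/\mathcal R-1/r^2=\sum_a(1/\mathcal R_{\{a\}}-1/r^2)$, which is the risk attained in \cite{DS20}.

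For the linear random forests of \cite{AK,LJB}, the subsets are drawn independently and uniformly, with a fraction $\alpha$ of the features and $\eta$ of the samples. Almost surely, $\alpha_C=\alpha^{|C|}(1-\alpha)^{m-|C|}$ and $\eta_B=\eta^{|B|}(1-\eta)^{m-|B|}$. The best risk of any ensemble with $m$ such members therefore satisfies
\begin{align*}
\mathcal R_m=\sum_{k=0}^m\binom mk\alpha^k(1-\alpha)^{m-k}\left(\frac1{r^2}+\frac1\gamma\sum_{l=1}^k\binom kl\frac{\eta^l(1-\eta)^{k-l}}{\sigma^2+\mathcal R_l}\right)^{-1}.
\end{align*}

\begin{remark}
The lower bound also covers real-valued averages $\sum_aw_a\hat\beta_a$. Here $\hat\beta_a$ may be any function of the data of learner $a$, and $w$ any function of $(X,y)$. It suffices that all of them be bounded by a fixed power of $n$ on an event of probability tending to one. Rounding each coordinate to $O(\log n)$ bits changes the average by $o(1)$ on this event. Projecting the result onto the ball of radius $2r$ makes the complementary event negligible.
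\end{remark}

\subsection{Optimal out-of-sample risk: limited storage case}

We now let the subsets and the network be chosen freely. The \emph{depth} of a network is the largest size of a totally ordered set of learners. Its \emph{storage} is $\max_a\lim_n|T_a||S_a|/(np)$.

\begin{theorem}\label{storage}
Under Assumptions \ref{A1} and \ref{A2}, the following hold for all integers $t,d\ge1$.
\begin{enumerate}
\item[(i)] Every network with $m$ learners, depth at most $t$ and storage at most $\mu$ satisfies
\begin{align*}
\mathcal R\ge\Psi^{td}(r^2)-Km\mu^{d+1},
\end{align*}
where $K$ depends only on $t,d,\gamma,r,\sigma$.
\item[(ii)] For every integer $q\ge d$, there is a network with $t\binom qd$ learners, depth $t$ and storage $d/q$ for which $\mathcal R\le\Psi^{td}(r^2)$.
\end{enumerate}
In particular, if $\mu\to0$ and $\mu^{-d}\ll m\ll\mu^{-d-1}$, the infimum of $\mathcal R$ over the networks in (i) tends to $\Psi^{td}(r^2)$.
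\end{theorem}
\begin{proof}
See Appendix \ref{pfstorage}.
\end{proof}

Consider $M$ machines that communicate for $t$ rounds, so that $m=tM$, and let $M\to\infty$. Their total capacity is $M\mu$ copies of the data. If $M\mu=o(\sqrt M)$, no choice of overlaps improves asymptotically on $\Psi^t(r^2)$, a value that a disjoint split already attains. With a suitable constant times $M^{1-1/d}$ copies, each round is worth $d$ first-order iterations. It is worth no more until the number of copies reaches the order $M^{1-1/(d+1)}$.

\section{Numerical illustration}

The values in this section come from the formulas and are not simulation results. Let $m=3$, $\gamma=1$, $r^2=4$ and $\sigma^2=1$. Every learner holds all features and half of the samples, and any two learners share a quarter of the samples. We compare three layouts with these properties. In each, the listed sample types have equal mass.

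Theorem 2.1 of \cite{AK} assigns the same matrix to all three layouts, with diagonal entries $3$ and off-diagonal entries $5/3$. The optimally weighted estimator (\ref{ls}), with weights summing to one, thus has risk $19/9$ in each. Since there is only one feature type, our system reduces to
\begin{align*}
\frac1{v(A)}=\frac14+\sum_{B:\,A\cap B\neq\emptyset}\frac{\eta_B}{1+v(\dn{A\cap B})},
\end{align*}
which is a sequence of equations of degree at most two.

\begin{center}
\begin{tabular}{lcccc}
\hline
Sample types & Estimator (\ref{ls}) & $\mathcal R$, averaging & $\mathcal R$, $1\prec2\prec3$ & Ridge on $\bigcup_aT_a$\\
\hline
$\{1,2,3\},\{1\},\{2\},\{3\}$ & 2.11 & 1.82 & 1.71 & 1.56\\
all eight subsets & 2.11 & 1.93 & 1.84 & 1.77\\
$\{1,2\},\{1,3\},\{2,3\},\emptyset$ & 2.11 & 2.04 & 2.01 & 2.00\\
\hline
\end{tabular}
\end{center}

Pairwise overlaps therefore do not determine the optimum. In each row, the first gap can be closed by better local fits and the second by sequential fitting. No estimator in Theorem \ref{main}(i) for the order $1\prec2\prec3$ can close the third.

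\section{Conclusion}

We have determined the optimal limiting risk for any finite network of learners that hold overlapping submatrices of the data. Several questions remain. We do not know whether the exponent $1+1/m$ in the message length can be raised to $2$. Our estimators establish attainability, but their message lengths have large constants and they are not meant as practical algorithms. Finally, the proof needs a fixed number of learners, independent design entries and a Gaussian prior. Correlated features and sparse coefficients require further ideas.

\appendix
\section{Appendix}

Throughout the Appendix we use the normalization
\begin{align*}
b=\frac{\sqrt p}{r}\beta,\qquad z=\frac\epsilon\sigma,\qquad\lambda=\frac r{\sigma\sqrt p},\qquad\text{so that}\quad \frac y\sigma=\lambda Xb+z.
\end{align*}
The vectors $b$ and $z$ are standard Gaussian. For matrices, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product.

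\subsection{Proof of Theorem \ref{main}}\label{pfmain}

\subsubsection{Proof sketch for Theorem \ref{main}}
We expand estimators of $b_j$ along paths that start at feature $j$ and alternate between samples and features. A path is computable if the learners can multiply its entries while passing partial products upward in the order $\preceq$. The best linear combination of computable paths solves a recursion on a tree, and the limit of that recursion is (\ref{sys1})--(\ref{sys2}). This gives (ii).

For (i), we show that the error of this estimator is almost uncorrelated with every function of the messages. The error splits into two parts. One has conditional mean zero given $(X,y)$. The other is a sum over non-computable paths, which Lemma \ref{chain} shows to be unpredictable from the messages.

\subsubsection{Detailed proof of Theorem \ref{main}}\label{detail}

{\bf Step 1: the fixed point.}
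Given a nonnegative array $v$, define $\tau$ by (\ref{sys2}), and let $\mathcal T(v)_C(A)$ be the reciprocal of the right side of (\ref{sys1}). The map $\mathcal T$ is monotone and takes values in $[\Psi(0),r^2]$. For $v$ in this range, the partial derivatives of $\log\tau_B(A)$ with respect to $\log v$ are nonnegative and sum to at most $r^2/(\sigma^2+r^2)$. Those of $\log\mathcal T(v)_C(A)$ with respect to $\log\tau$ are nonnegative and sum to at most $1$. Hence $\mathcal T$ is a contraction for the metric $\max|\log v-\log v'|$. It has a unique fixed point, and its iterates converge to it from every nonnegative starting point.

\medskip\noindent{\bf Step 2: paths.}
Regard the samples and the features as the two sides of a complete bipartite graph. Write $X_{ww'}$ for the entry attached to the edge $\{w,w'\}$. Put $\zeta_w=b_w$ if $w$ is a feature and $\zeta_w=z_w$ if $w$ is a sample.

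Fix an integer $h\ge1$, on which constants may depend. For a feature $j$, let $\mathcal P_j$ be the set of paths $\pi=(w_0,\dots,w_k)$ with distinct vertices, $w_0=j$, and length $|\pi|=k\le2h$. Write $\mathrm e(\pi)=w_k$. Paths of even length end at features, and paths of odd length end at samples. The parent $\pi^-$ is obtained by deleting the last vertex. This makes $\mathcal P_j$ a tree with root $(j)$. Define
\begin{align*}
X_\pi=\prod_{l=1}^kX_{w_{l-1}w_l},\qquad\phi_\pi=X_\pi\zeta_{\mathrm e(\pi)},\qquad\Phi(\theta)=\sum_{\pi\in\mathcal P_j}\theta_\pi\phi_\pi .
\end{align*}
Distinct paths in $\mathcal P_j$ have distinct edge sets, so the $\phi_\pi$ are orthonormal and $\E\Phi(\theta)^2=\|\theta\|^2$. Let $\mathcal A$ be $\lambda$ times the adjacency matrix of the tree. Splitting it into the parent-to-child part and its transpose gives $\|\mathcal A\|\le2\lambda\sqrt{\max(n,p)}\le K$.

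Let $O_l$ be the set of learners holding the $l$th edge of $\pi$. We call $\pi$ \emph{computable} if
\begin{align}\label{comp}
\text{there are }a_1\succeq a_2\succeq\dots\succeq a_k\text{ with }a_l\in O_l\text{ for every }l .
\end{align}
This depends only on the sequence of types along $\pi$. Define the \emph{states} $A_0=[m]$ and $A_l=\dn{A_{l-1}\cap O_l}$. By induction, $A_{l-1}\cap O_l$ is the set of possible last elements of sequences $a_1\succeq\dots\succeq a_l$ as in (\ref{comp}). So $\pi$ is computable if and only if $A_k\ne\emptyset$.

\medskip\noindent{\bf Step 3: coefficients.}
Fix a boundary value $\xi\in\{0,1\}$. Set $g_\pi=\xi$ if $|\pi|=2h$, and $g_\pi=0$ if $\pi$ is odd and not computable. For all other paths, set
\begin{align*}
g_\pi=\Big(1+\lambda^2\sum_{\pi':\,(\pi')^-=\pi}g_{\pi'}\Big)^{-1}.
\end{align*}
Below depth $2h$, an even path has $n(\eta_B+o(1))$ children of type $B$, and an odd path has $p(\alpha_C+o(1))$ children of type $C$. Identify $r^2g_\pi$ with $v$ on even paths, and $\sigma^2/g_\pi$ with $\tau$ on computable odd paths. Induction on $l$ then shows that a path of length $2(h-l)$ with final type $C$ and final state $A$ satisfies $r^2g_\pi=\mathcal T^l(\xi r^2)_C(A)+o(1)$, uniformly. By Step 1, for both values of $\xi$,
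\begin{align}\label{lim}
\lim_{h\to\infty}\lim_{n\to\infty}\frac{r^2}p\sum_{j=1}^pg_{(j)}=\mathcal R .
\end{align}

Next put $c_{(j)}=g_{(j)}$ and $c_\pi=(-1)^{|\pi|+1}\lambda g_\pi c_{\pi^-}$. Then $|c_\pi|\le\lambda^{|\pi|}$, and $c_\pi$ depends only on the sequence of types along $\pi$. Write $c=c^{\rm ev}+c^{\rm od}$ for the parts supported on even and odd paths. The definition of $g$ gives
\begin{align}
(\mathcal Ac^{\rm ev})_\pi&=c_\pi&&\text{if $\pi$ is odd and computable},\label{E1}\\
c_\pi+(\mathcal Ac^{\rm od})_\pi&=\mathbf 1\{\pi=(j)\}&&\text{if $\pi$ is even, and $|\pi|<2h$ or $\xi=1$}.\label{E2}
\end{align}
Indeed, the left side of (\ref{E1}) equals $\lambda c_{\pi^-}-c_\pi(g_\pi^{-1}-1)$. The left side of (\ref{E2}) equals $\lambda c_{\pi^-}+c_\pi/g_\pi$, where the first term is absent at the root.

The coefficient $c_\pi$ vanishes on every path not covered by (\ref{E1}) or (\ref{E2}). Multiply (\ref{E2}) by $c_\pi$, sum over even paths, and use $\langle c^{\rm ev},\mathcal Ac^{\rm od}\rangle=\langle\mathcal Ac^{\rm ev},c^{\rm od}\rangle=\|c^{\rm od}\|^2$. This gives $\|c\|^2=g_{(j)}$. Hence $U_j=\Phi(c^{\rm ev}-c^{\rm od})$ satisfies
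\begin{align}\label{energy}
\E U_j^2=\E[U_jb_j]=g_{(j)}\le1 .
\end{align}

\medskip\noindent{\bf Step 4: from paths to matrix products.}
A \emph{chain} is a sequence $(Q_0,\dots,Q_k)$, with $k$ odd, in which $Q_0,Q_2,\dots$ are disjoint sets of samples and $Q_1,Q_3,\dots$ are disjoint sets of features. Its \emph{blocks} $G_l\in\mathbb R^{Q_l\times Q_{l-1}}$ are the corresponding submatrices of $X$ or $X^\top$. Blocks are numbered from the far end of a path, so the root lies in $Q_k$.

Fix $q$. Split the samples of each type, and the features of each type, into at most $q$ cells of size at most $\lceil\max(n,p)/q\rceil$. Suppose that $\theta$ is supported on odd paths, depends only on the sequence of types, and satisfies $|\theta_\pi|\le\lambda^{|\pi|}$. Let $\theta^{[q]}$ be its restriction to the paths whose vertices lie in distinct cells. For $n\ge q$, at most $Kn^k/q$ paths of length $k$ from a given root visit a cell twice. So, for each root,
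\begin{align}\label{cell}
\|\theta-\theta^{[q]}\|^2\le K/q,
\end{align}
with $K$ independent of $q$.

Now group the paths by their sequences of cells. For any $x\in\mathbb R^n$, the vector with coordinates $\sum_{\pi\in\mathcal P_j}\theta^{[q]}_\pi X_\pi x_{\mathrm e(\pi)}$ becomes a linear combination of vectors
\begin{align}\label{prod}
\lambda^kG_k\cdots G_1x_{Q_0},
\end{align}
padded with zeros. The coefficients lie in $[-1,1]$, and the number of terms is bounded in $n$. A learner holds either all of a block or none of it. The paths of a chain of cells are computable exactly when there are learners $a_1\preceq\dots\preceq a_k$ such that $a_l$ holds $G_l$. In that case we call the chain computable.

\medskip\noindent{\bf Step 5: proof of (ii).}
Take $\xi=1$ and $\theta=c^{\rm od}$, and define
\begin{align*}
\hat b_j=\sum_{\pi\in\mathcal P_j}\theta^{[q]}_\pi X_\pi\,y_{\mathrm e(\pi)}/\sigma .
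\end{align*}
By Lemma \ref{back}, $\hat b_j=\Phi((I+\mathcal A)\theta^{[q]})$ up to an error of $L^2$ norm at most $Kn^{-1/2}$. By (\ref{E2}), $b_j-\Phi((I+\mathcal A)c^{\rm od})=U_j$. Thus (\ref{energy}) and (\ref{cell}) give
\begin{align}\label{up}
\E(b_j-\hat b_j)^2\le g_{(j)}+Kq^{-1/2}+Kn^{-1/2}.
\end{align}

By Step 4, $\hat b$ is a combination of boundedly many products (\ref{prod}) over computable chains, with $x=y/\sigma$. For each chain, learner $a_1$ holds $G_1$ and therefore $y_{Q_0}$. For $l=1,\dots,k$, let learner $a_l$ multiply the current vector by $\lambda G_l$, round the result and include it in its message. This is possible because $a_{l-1}\preceq a_l$.

By Lemma \ref{known}(a), the event $\{\|X\|\le K\sqrt n,\ \|y\|\le K\sqrt n,\ \|b\|\le2\sqrt p\}$ has probability tending to one. On this event, all partial products lie in a ball of radius $K\sqrt n$. Round to a $\delta'\sqrt n$-net of the ball with twice that radius. This costs $O(n)$ bits per vector. For small $\delta'$, it changes $\hat b$ by at most $K_q\delta'\sqrt n$ on the event.

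Finally, project the result onto the ball of radius $2\sqrt p$. On the event, this does not increase the error. Off the event, the expected squared error is then $o(p)$. Multiply by $r/\sqrt p$ to estimate $\beta$. By (\ref{lim}) and (\ref{up}), part (ii) follows on choosing $h$ large, then $q$ large, then $\delta'$ small.

\medskip\noindent{\bf Step 6: proof of (i).}
By fixing the shared randomness, we may assume that the functions in (\ref{net}) are deterministic. Put $W=(W_0,\dots,W_m)$ and $\bar b=\E[b\mid W]$. Then $R(\hat\beta)\ge(r^2/p)\E\|b-\bar b\|^2$ and $\E\|\bar b\|^2\le p$. Take $\xi=0$ and $U=(U_1,\dots,U_p)$. By (\ref{energy}),
\begin{align}\label{dual}
\E\|b-\bar b\|^2\ge2\E\langle U,b-\bar b\rangle-\E\|U\|^2=\sum_jg_{(j)}-2\E\langle U,\bar b\rangle .
\end{align}
In view of (\ref{lim}), it suffices to show that $\E\langle U,\bar b\rangle=o(n)$ for each $h$. Write
\begin{align*}
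U_j=\Phi\big((I-\mathcal A)c^{\rm ev}\big)+\Phi(\theta),\qquad\theta=\mathcal Ac^{\rm ev}-c^{\rm od}.
\end{align*}

\emph{The first term.} Since $\xi=0$, the vector $c^{\rm ev}$ vanishes at depth $2h$. By Lemma \ref{back}, the first term equals
\begin{align*}
\sum_\pi c^{\rm ev}_\pi X_\pi\,(b-\lambda X^\top z)_{\mathrm e(\pi)}
\end{align*}
up to an error of $L^2$ norm at most $Kn^{-1/2}$. The posterior mean of $b$ is $(I+\lambda^2X^\top X)^{-1}\lambda X^\top y/\sigma$, so $\E[b-\lambda X^\top z\mid X,y]=0$. Since $\bar b$ is a function of $(X,y)$, only the errors contribute to $\E\langle U,\bar b\rangle$. Their contribution is $O(\sqrt n)$.

\emph{The second term.} By (\ref{E1}), $\theta$ is supported on odd non-computable paths. On such a path, $c$ vanishes at the path and at its children, so $\theta_\pi=\lambda c_{\pi^-}$. Hence Step 4 applies. Replacing $\theta$ by $\theta^{[q]}$ changes $\E\langle U,\bar b\rangle$ by at most $Knq^{-1/2}$. As $q$ is arbitrary, it remains to prove that
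\begin{align}\label{goal}
\E\big\|\E[\lambda^kG_k\cdots G_1z_{Q_0}\mid W]\big\|^2=o(n)
\end{align}
for every non-computable chain of cells.

Let $\psi$ and $\chi$ be bounded functions with $\E\psi(X_{11})=0$ and
\begin{align*}
\E(\psi(X_{11})-X_{11})^2+\E(\chi(z_1)-z_1)^2\le\delta'\le1.
\end{align*}
Apply $\psi$ entrywise to the blocks and $\chi$ to $z_{Q_0}$, one factor at a time. The factors are independent and the matrix entries are independent and centered. So this changes the product in (\ref{goal}) by at most $K\delta'n$ in mean square. Since $\delta'$ is arbitrary and $\lambda^kn^{(k+1)/2}=O(\sqrt n)$, the bound (\ref{goal}) follows from Lemma \ref{chain} once the messages are arranged as that lemma requires.

For a learner $a$, let $\ell(a)-1$ be the largest $s\in\{0,\dots,k\}$ for which there are $a_1\preceq\dots\preceq a_s\preceq a$ with $a_l$ holding $G_l$ for all $l\le s$. This index has three properties.
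\begin{itemize}
\item We have $\ell(a)\le k$, because the chain is not computable.
\item Learner $a$ holds no entry of $G_{\ell(a)}$, because otherwise we could append $a$ to the sequence.
\item If $a'\preceq a$, then $\ell(a')\le\ell(a)$.
\end{itemize}
Put $M_0=W_0$ and $M_l=(W_a:\ell(a)=l)$. Evaluate the components of $M_l$ in an order compatible with $\preceq$. This shows that $M_l$ is a function of $y$, of $M_0,\dots,M_{l-1}$, and of the entries of $X$ outside $G_l$. The lengths $\Lambda_l$ of these strings satisfy $\prod_{l=1}^k(1+\Lambda_l/n)\le(1+L/n)^m=o(n)$. Thus Lemma \ref{chain} applies. \qed

\subsection{Proof of Theorem \ref{storage}}\label{pfstorage}

Put $D=td$. Draw independent types $C_0,B_1,C_1,\dots,C_D,B_{D+1}$ from the distributions $(\alpha_C)$ and $(\eta_B)$. They define a sequence with $2D+1$ edges, and states $A_0,\dots,A_{2D+1}$ as in Step 2 above. For $0\le l\le D$, put $\tilde v_l=v_{C_l}(A_{2l})$ and $x_l=\Psi^{D-l}(r^2)$. Then $\mathcal R=\E\tilde v_0$. For $l<D$, the system reads
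\begin{align}\label{unroll}
\frac1{\tilde v_l}=\frac1{r^2}+\frac1\gamma\,\E_{B_{l+1}}\left[\frac{\mathbf 1\{A_{2l+1}\ne\emptyset\}}{\sigma^2+\E_{C_{l+1}}\tilde v_{l+1}}\right],
\end{align}
where a subscript indicates the variable that is averaged.

(i) Let $e_l=\E(x_l-\tilde v_l)_+$. Since $x_l,\tilde v_l\le r^2$, we have $(x_l-\tilde v_l)_+\le r^4(1/\tilde v_l-1/x_l)_+$. For $l<D$, bound the indicator in (\ref{unroll}) by one. For $l=D$, use (\ref{sys1}) and $\tau\ge\sigma^2$. We obtain
\begin{align*}
e_l\le\frac{r^4}{\gamma\sigma^4}\,e_{l+1}\quad(l<D),\qquad e_D\le\frac{r^4}{\gamma\sigma^2}\Pr(A_{2D+1}\ne\emptyset).
\end{align*}
If $A_{2D+1}\neq\emptyset$, the monotone sequence in (\ref{comp}) takes at most $t$ values. Some learner then holds $2d+1$ consecutive edges, and so belongs to $d+1$ of the sample types and $d+1$ of the feature types. For a given learner and a given position, this has probability at most $\mu^{d+1}$. Hence $\Pr(A_{2D+1}\neq\emptyset)\le(2D+1)m\mu^{d+1}$. The claim follows from $\mathcal R\ge x_0-e_0$.

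(ii) Split the samples into $q$ groups of asymptotically equal size. Form $t$ layers. In each layer, assign one learner to every union of $d$ groups, and give it all features. Let each learner read the messages of all earlier layers. Every path through at most $td$ samples is then computable, so all indicators in (\ref{unroll}) equal one. Starting from $\tilde v_D\le r^2$, backward induction gives $\tilde v_l\le x_l$. Hence $\mathcal R\le x_0$.

For the last assertion, take $q=\lceil d/\mu\rceil$. Then $t\binom qd\le K\mu^{-d}\le m$ for small $\mu$, and the remaining learners can be left without data. \qed

\subsection{Some widely-known results}

\begin{lemma}[\cite{Ver,YBK}]\label{known}
\leavevmode
\begin{enumerate}
\item[(a)] Under Assumption \ref{A1}, $\Pr(\|X\|\le K\sqrt n)\to1$ for some $K$.
\item[(b)] Let $G$ have $O(n)$ rows and columns, and independent centered entries bounded by $s$. Then $\E e^{\langle G,\Theta\rangle}\le e^{s^2\|\Theta\|_F^2/2}$ for all $\Theta$, and $\Pr(\|G\|>Ks\sqrt n)\le e^{-n}$ for some $K$.
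\item[(c)] If $\E e^{xY}\le e^{s^2x^2/2}$ for all real $x$, then $\E e^{Y^2/(4s^2)}\le\sqrt2$. If $\E e^{Y^2/s^2}\le2$, then $|\E Y|\le s$ and $\E e^{x(Y-\E Y)}\le e^{Ks^2x^2}$ for all $x$, with $K$ absolute.
\end{enumerate}
\end{lemma}

We measure mutual information in nats and use its chain rule freely.

\begin{lemma}[\cite{PW}]\label{info}
\leavevmode
\begin{enumerate}
\item[(a)] For every kernel $\mathbb Q_{Y|Z}$, we have $I(Y;Y'\mid Z)\le\E\,\KL(\mathbb P_{Y|Y',Z}\,\|\,\mathbb Q_{Y|Z})$, with equality for $\mathbb Q_{Y|Z}=\mathbb P_{Y|Z}$. If $Y$ is a string of $\Lambda$ bits, then $I(Y;Y'\mid Z)\le\Lambda$.
\item[(b)] At most $\frac n2\log(1+P/s^2)$ nats pass through $n$ independent additive Gaussian channels with noise variance $s^2$ and input second moments at most $P$.
\item[(c)] For $F\ge0$, we have $\E_{\mathbb P}F\le\KL(\mathbb P\|\mathbb Q)+\log\E_{\mathbb Q}e^F$.
\end{enumerate}
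\end{lemma}

\begin{lemma}[\cite{CP}, Lemma 3.1]\label{cover}
The set of $n_1\times n_2$ matrices of rank at most $k$ and Frobenius norm one has a $\delta$-net, in Frobenius norm, with at most $(9/\delta)^{(n_1+n_2+1)k}$ elements.
\end{lemma}

\subsection{Auxiliary lemmas}

The first lemma uses the notation of Step 2 in Appendix \ref{detail}.

\begin{lemma}\label{back}
If $\theta\in\mathbb R^{\mathcal P_j}$ is supported on paths of length less than $2h$, then
\begin{align*}
\E\Big(\lambda\sum_\pi\theta_\pi X_\pi\sum_wX_{\mathrm e(\pi)w}\zeta_w-\Phi(\mathcal A\theta)\Big)^2\le\frac Kn\|\theta\|^2,
\end{align*}
where $w$ ranges over the side of the graph opposite to $\mathrm e(\pi)$.
\end{lemma}
\begin{proof}
Consider the term $X_\pi X_{\mathrm e(\pi)w}\zeta_w$. If $w$ is not on $\pi$, it equals $\phi_{\pi'}$ for the child $\pi'$ that ends at $w$. If $w=\mathrm e(\pi^-)$, it equals $\phi_{\pi^-}+X_{\pi^-}(X_{\mathrm e(\pi)w}^2-1)\zeta_w$. The terms $\phi_{\pi'}$ and $\phi_{\pi^-}$ together give $\Phi(\mathcal A\theta)$.

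Each $\pi$ leaves at most $2h$ remainders, one for each admissible $w$ on $\pi$. A remainder is $\zeta_w$ times a product of centered functions of distinct entries of $X$, and its second moment is at most $\E X_{11}^4$. Remainders with different sets of entries are orthogonal. Each set has at most $2h$ entries, so it arises from at most $K$ pairs $(\pi,w)$. The mean square is therefore at most $K\lambda^2\|\theta\|^2$.
\end{proof}

Let $\dist_\rho(H)$ be the Frobenius distance from $H$ to the set of matrices with operator norm at most $\rho$. The next lemma says that a change of measure of small entropy keeps a sub-Gaussian matrix close to this set.

\begin{lemma}\label{spread}
Let $H$ be an $n_1\times n_2$ random matrix with $n_1,n_2\le K_0n$. Suppose that $\E_{\mathbb Q}e^{\langle H,\Theta\rangle}\le e^{s^2\|\Theta\|_F^2/(2n)}$ for all $\Theta$. Then there is a constant $\rho$, depending only on $s$ and $K_0$, such that for every law $\mathbb P$,
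\begin{align*}
\E_{\mathbb P}\,\dist_\rho(H)^2\le\frac{16s^2}n\big(\KL(\mathbb P\|\mathbb Q)+1\big).
\end{align*}
\end{lemma}
\begin{proof}
Let $s_1\ge s_2\ge\cdots$ be the singular values of $H$, and put $F_k=\sum_{i\le k}s_i^2$. Then $\sqrt{F_k}$ is the supremum of $\langle H,\Theta\rangle$ over the set in Lemma \ref{cover}. Take a $1/4$-net of that set. The difference of two of its matrices is a sum of two mutually orthogonal matrices of rank at most $k$. Therefore $\sqrt{F_k}\le\max_{\rm net}\langle H,\Theta\rangle+\frac{\sqrt2}4\sqrt{F_k}$, which gives $F_k\le4\max_{\rm net}\langle H,\Theta\rangle^2$. By Lemma \ref{known}(c),
\begin{align*}
\E_{\mathbb Q}e^{nF_k/(16s^2)}\le\sqrt2\cdot36^{(n_1+n_2+1)k}.
\end{align*}
Moreover, $\dist_\rho(H)^2=\sum_i(s_i-\rho)_+^2\le\max_{k\ge0}(F_k-k\rho^2)$. For $\rho$ large enough, it follows that
\begin{align*}
\E_{\mathbb Q}e^{n\,\dist_\rho(H)^2/(16s^2)}\le1+\sqrt2\sum_{k\ge1}36^{(n_1+n_2+1)k}e^{-nk\rho^2/(16s^2)}\le2.
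\end{align*}
Now apply Lemma \ref{info}(c).
\end{proof}

The last lemma is the core of the lower bound. It concerns $k$ players who speak in turn, where player $l$ sees all the data except the $l$th block of a chain.

\begin{lemma}\label{chain}
Fix an odd $k$ and bounded measurable functions $\psi,\chi$ with $\E\psi(X_{11})=0$. For a chain $(Q_0,\dots,Q_k)$ with blocks $G_l$, put $\bar G_l=\psi(G_l)$ and $\bar z=\chi(z_{Q_0})$ entrywise, and define
\begin{align*}
u_l=n^{-(l+1)/2}\,\bar G_l\cdots\bar G_1\bar z,\qquad1\le l\le k.
\end{align*}
Let $M_0$ be a string of $o(n)$ bits that is a function of $(X,y)$. For $1\le l\le k$, let $M_l$ be a string of $\Lambda_l$ bits that is a function of $y$, of $M_0,\dots,M_{l-1}$, and of the entries of $X$ outside $G_l$. If $\prod_{l=1}^k(1+\Lambda_l/n)=o(n)$, then
\begin{align*}
\E\big\|\E[u_k\mid M_0,\dots,M_k]\big\|^2\to0 .
\end{align*}
\end{lemma}

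\begin{proof}
We build many coupled runs of the protocol that share their messages, and show that their vectors $u_k$ point in different directions.

\medskip\noindent{\bf Step 1: conditioning.}
A sample $i\in Q_0$ meets only the block $G_1$, and we put $z_{i,1}=z_i$. A sample $i\in Q_l$, with $l\ge2$ even, meets $G_l$ and $G_{l+1}$. For such a sample, write $z_i=z_{i,l}+z_{i,l+1}$ with independent $N(0,1/2)$ terms. Whenever sample $i$ meets $G_l$, put
\begin{align*}
Y_{i,l}=\lambda\sum_{j:\,X_{ij}\text{ lies in }G_l}X_{ij}b_j+z_{i,l}.
\end{align*}
Let $\Gamma$ consist of $b$, the entries of $X$ outside all blocks, the $z_i$ of the samples outside the chain, and all the $Y_{i,l}$. Then $y$ is a function of $\Gamma$, and $z_{Q_0}$ is a function of $(\Gamma,G_1)$.

Given $b$, the pairs $(G_l,Y_{\cdot,l})$ are independent of each other and of the rest of $\Gamma$. Hence the blocks are conditionally independent given $\Gamma$. By Lemma \ref{info}(b),
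\begin{align}\label{leak}
I(G_l;\Gamma)=I(G_l;Y_{\cdot,l}\mid b)\le\frac n2\log\Big(1+\frac{2r^2}{\sigma^2}\Big)\le Kn .
\end{align}

\medskip\noindent{\bf Step 2: coupled runs.}
Put $\nu_l=\lceil\omega_n(1+\Lambda_l/n)\rceil$, $N_0=1$ and $N_l=\nu_1\cdots\nu_l$. By hypothesis, we can let $\omega_n\to\infty$ so slowly that $N_k\le n$. Then $\nu_l\to\infty$ and $\Lambda_l/\nu_l=o(n)$.

Write $G_{>l}=(G_{l+1},\dots,G_k)$ for the original later blocks. A \emph{history of level $l$} is a version of the tuple $(\Gamma,M_0,\dots,M_l,G_1,\dots,G_l)$. We construct a family $Z_l$ of $N_l$ histories, all with the same $\Gamma$ and $M_0$, that has the following property:
\begin{align}\label{law}
\text{each history in $Z_l$, jointly with $G_{>l}$, has the original law.}
\end{align}
Start with $Z_0=(\Gamma,M_0)$. Given $Z_{l-1}$, proceed as follows.
\begin{enumerate}
\item For each history in $Z_{l-1}$, compute $M_l$ from that history and $G_{>l}$. This does not require $G_l$.
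\item Draw $G_l^{(1)},\dots,G_l^{(\nu_l)}$ conditionally independently from the law of $G_l$ given $(Z_{l-1},G_{>l})$.
\item Combine each history, together with its message $M_l$, with each of these $\nu_l$ copies.
\end{enumerate}
Each triple $(Z_{l-1},G_l^{(i)},G_{>l})$ has the same law as $(Z_{l-1},G_l,G_{>l})$. So (\ref{law}) holds by induction.

\medskip\noindent{\bf Step 3: the information per history is $o(n)$.}
Put
\begin{align*}
J_l=I(Z_l;G_{>l}\mid\Gamma),\qquad D_l=I(G_l;Z_{l-1},G_{>l}\mid\Gamma).
\end{align*}
Since the blocks are independent given $\Gamma$, we have $D_l=I(G_l;Z_{l-1}\mid G_{>l},\Gamma)$. The chain rule then gives
\begin{align*}
I(Z_{l-1};G_{>l}\mid\Gamma)=J_{l-1}-D_l,\qquad\text{and in particular}\quad D_l\le J_{l-1}.
\end{align*}
To pass from $Z_{l-1}$ to $Z_l$, we first add $N_{l-1}$ messages. They increase the information about $G_{>l}$ by at most $N_{l-1}\Lambda_l$. We then add the copies. The messages are functions of $(Z_{l-1},G_{>l})$, so by Lemma \ref{info}(a) the copies increase the information by at most
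\begin{align*}
\E\,\KL\Big(\mathbb P_{G_l|Z_{l-1},G_{>l}}^{\otimes\nu_l}\,\Big\|\,\mathbb P_{G_l|\Gamma}^{\otimes\nu_l}\Big)=\nu_lD_l .
\end{align*}
Hence $J_l\le J_{l-1}+(\nu_l-1)D_l+N_{l-1}\Lambda_l\le\nu_lJ_{l-1}+N_{l-1}\Lambda_l$. Since $J_0=o(n)$, dividing by $N_l$ gives
\begin{align}\label{small}
\frac{J_l}{N_l}\le J_0+\sum_{l'=1}^{l}\frac{\Lambda_{l'}}{\nu_{l'}}=o(n).
\end{align}

\medskip\noindent{\bf Step 4: the partial products are spread out.}
Each history in $Z_l$ determines a vector $u_l$. Let $H_l$ be the matrix with these $N_l$ vectors as its columns. We claim that there are constants $\rho_l$ such that
\begin{align}\label{Delta}
\Delta_l:=\Big(\frac1{N_l}\E\,\dist_{\rho_l}(H_l)^2\Big)^{1/2}\to0 .
\end{align}

\emph{The case $l=1$.} For $i\in Q_0$, let $x_i$ be the $i$th column of $G_1$, and put $V_i=\psi(x_i)\chi(z_i)$. Then $u_1=n^{-1}\sum_iV_i$. Given $\Gamma$, the $x_i$ are independent. The conditional density of $x_i$ with respect to its unconditional law is
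\begin{align*}
\frac{\exp\big(-\frac12(Y_{i,1}-\lambda x^\top b_{Q_1})^2\big)}{\E_{x}\exp\big(-\frac12(Y_{i,1}-\lambda x^\top b_{Q_1})^2\big)}\le e^{\kappa_i},\qquad\kappa_i=\frac{Y_{i,1}^2+\lambda^2\|b\|^2}2,
\end{align*}
where we applied Jensen's inequality to the denominator. By Lemma \ref{known}(b) and (c), and because $\chi$ is bounded, every unit vector $w$ satisfies $\E[e^{(w^\top V_i)^2/K}\mid\Gamma]\le2e^{\kappa_i}$. Jensen's inequality with the exponent $1/(1+2\kappa_i)$ now gives
\begin{align}\label{subg}
\E\left[\exp\left(\frac{(w^\top V_i)^2}{K(1+2\kappa_i)}\right)\,\middle|\,\Gamma\right]\le2 .
\end{align}

In particular, $\|\E[V_i\mid\Gamma]\|^2\le K(1+2\kappa_i)$. Given $b$, the vector $\E[V_i\mid\Gamma]$ is a centered function of $Y_{i,1}$, and these vectors are independent. Since $\E\kappa_i\le K$, the vector $\bar u=\E[u_1\mid\Gamma]$ satisfies $\E\|\bar u\|^2\le K/n$.

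The event $\mathcal E=\{\sum_i\kappa_i\le Kn\}$ is determined by $\Gamma$. For a suitable $K$, its probability tends to one. This follows from $\|b\|^2/p\to1$ and Chebyshev's inequality given $b$. On $\mathcal E$, (\ref{subg}) and Lemma \ref{known}(c) show that $H_1-\bar u\mathbf 1^\top$ satisfies the hypothesis of Lemma \ref{spread} under $\mathbb Q=\mathbb P_{G_1|\Gamma}^{\otimes\nu_1}$, with a constant $s$.

Apply that lemma conditionally on $(Z_0,G_{>1})$. The expected relative entropy is $\nu_1D_1\le\nu_1J_0$. Therefore
\begin{align*}
\Delta_1^2\le K\,\frac{\nu_1J_0+1}{n\nu_1}+2\E\|\bar u\|^2+\E\big[\|u_1\|^2\mathbf 1_{\mathcal E^c}\big].
\end{align*}
The first two terms tend to zero. So does the third, because $\|u_1\|\le K\|\bar G_1\|/\sqrt n$ has a bounded fourth moment by Lemma \ref{known}(b).

\emph{The case $l\ge2$.} Let $\tilde H$ be the matrix of operator norm at most $\rho_{l-1}$ that is nearest to $H_{l-1}$. It is a function of $Z_{l-1}$. We compare
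\begin{align*}
H_l=n^{-1/2}\big[\bar G_l^{(1)}H_{l-1},\dots,\bar G_l^{(\nu_l)}H_{l-1}\big]\quad\text{with}\quad H'=n^{-1/2}\big[\bar G_l^{(1)}\tilde H,\dots,\bar G_l^{(\nu_l)}\tilde H\big].
\end{align*}
Each copy has the law of $G_l$, so $\|\bar G_l^{(i)}\|\le K\sqrt n$ except with probability $e^{-n}$. All these matrices are also bounded deterministically by a power of $n$. Hence
\begin{align*}
N_l^{-1}\,\E\|H_l-H'\|_F^2\le K\Delta_{l-1}^2+o(1).
\end{align*}

Now condition on $(Z_{l-1},G_{>l})$, which fixes $\tilde H$. Under the unconditional product law $\mathbb Q=\mathbb P_{G_l}^{\otimes\nu_l}$, Lemma \ref{known}(b) shows that $H'$ satisfies the hypothesis of Lemma \ref{spread} with $s=\rho_{l-1}\sup|\psi|$. By (\ref{leak}), the expected relative entropy is
\begin{align*}
\nu_l\,I(G_l;Z_{l-1},G_{>l})=\nu_l\big(I(G_l;\Gamma)+D_l\big)\le\nu_l(Kn+J_{l-1}).
\end{align*}
Consequently,
\begin{align*}
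\Delta_l^2\le K\Delta_{l-1}^2+\frac K{N_{l-1}}+\frac{KJ_{l-1}}{nN_{l-1}}+o(1).
\end{align*}
This tends to zero by induction, by (\ref{small}), and because $N_{l-1}\ge\nu_1\to\infty$. So (\ref{Delta}) holds.

\medskip\noindent{\bf Step 5: conclusion.}
Let $F=\E[u_k\mid M_0,\dots,M_k]$, regarded as a function of the messages. Index the histories of level $k$ by $(s,i)$, where $s\le N_{k-1}$ is the history of level $k-1$ and $i\le\nu_k$ is the copy of $G_k$. Their messages do not depend on $i$, so $F$ has a common value $F^s$ for all $i$.

Let $u^{s,i}$ be the columns of $H_k$. Let $\tilde u^{s,i}$ be the columns of the nearest matrix of operator norm at most $\rho_k$. Then $\|\sum_i\tilde u^{s,i}\|\le\rho_k\sqrt{\nu_k}$ for every $s$. By (\ref{law}) and the Cauchy--Schwarz inequality,
\begin{align*}
\E\|F\|^2=\E\langle F,u_k\rangle&=\frac1{N_k}\sum_{s,i}\E\langle F^s,u^{s,i}-\tilde u^{s,i}\rangle+\frac1{N_k}\sum_s\E\Big\langle F^s,\sum_i\tilde u^{s,i}\Big\rangle\\
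&\le\big(\E\|F\|^2\big)^{1/2}\Big(\Delta_k+\frac{\rho_k}{\sqrt{\nu_k}}\Big).
\end{align*}
Since $\Delta_k\to0$ and $\nu_k\to\infty$, we obtain $\E\|F\|^2\to0$.
\end{proof}

\end{document}
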